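# Instance-Optimality in Interactive Decision Making: Characterizing the Burn-in

Claude

*Autonomous unpublished manuscript*

## Abstract

An instance-optimal algorithm has regret close to $\mathsf g^M\log T$ on every model $M$, where $\mathsf g^M$ is the Graves–Lai coefficient. Its finite-time performance depends on the additive term in this bound, the *burn-in*. For general model classes, Wagenmaker and Foster (2023) bounded this term through the Allocation-Estimation Coefficient (AEC). Their bound is polynomial in the inverse gap and other regularity parameters, and cubic in the AEC when the gap is unknown.

We characterize the burn-in for general, possibly infinite, classes. We introduce the *Scheduling Coefficient*, which measures the excess regret of non-adaptive plans that are followed until a reference model is refuted. It bounds the optimal burn-in from above and, when gaps are bounded away from zero, from below. The two bounds agree up to estimation, tolerance and logarithmic factors, and an additive $\mathsf g^M+1/\Delta^M_{\min}$. They also hold instance by instance.

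As consequences, we obtain a burn-in that is independent of $T$, nearly linear in the AEC, and only polylogarithmic in the inverse gap. For unknown gaps we reduce the cubic dependence on the AEC to a nearly linear one. We also show that the AEC can be exponentially loose, and prove a regret lower bound that needs no second-moment assumption.

## 1 Introduction

Lai and Robbins (1985) and Graves and Lai (1997) identified the smallest coefficient of $\log T$ that a consistent algorithm can attain on a given instance. This coefficient is the price of certifying the optimal decision for a learner who already knows how best to explore. It leaves out the price of acquiring that knowledge, which can dominate at every practical horizon.

Wagenmaker and Foster (2023), henceforth WF, gave the first bounds on this second price for general model classes that avoid a dependence on the number of decisions. To our knowledge theirs remain the best at this level of generality. They left several questions open:

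- Is the polynomial dependence on the minimum gap and other regularity parameters necessary?
- Can the upper bound exploit the information that the optimal decision supplies for free?
- Does a lower bound hold for algorithms whose regret is controlled only in expectation?

**Contributions.** We address these questions through one equivalence. Up to the factors stated below, a burn-in is attainable by an adaptive algorithm if and only if, for every reference model, it is attainable by a non-adaptive schedule until that reference is refuted. Explicit schedules then improve both upper bounds of WF.

### 1.1 Interactive Decision Making

We work in the framework of Foster et al. (2021), with a countable decision space $\Pi$. None of our bounds depends on $|\Pi|$.

A *model* $M$ assigns to each $\pi\in\Pi$ a law $M(\pi)$ for an outcome $z=(r,o)$, consisting of a reward and an observation. The learner knows a class $\mathcal M$ that contains the true model $M^\star$. Each $M\in\mathcal M$ has densities $P^{M,\pi}$, mean rewards $f^M(\pi)\in[0,1]$, and gaps $\Delta^M(\pi)=\sup f^M-f^M(\pi)$. In round $t$ the learner draws $\pi^t\sim p^t$ and sees $z^t\sim M^\star(\pi^t)$. Algorithms are anytime, meaning that they do not know $T$.

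An *allocation* is a vector $\eta\in\mathbb R_+^\Pi$ of finite mass $|\eta|$. Write $D$ for the Kullback–Leibler divergence and $H(P,Q)=1-\int\sqrt{dP\,dQ}$, so that $\sqrt H$ is a metric and $D\ge 2H$. We extend these quantities linearly to allocations:
$$\Delta^M(\eta)=\sum_\pi\eta(\pi)\Delta^M(\pi),\qquad D_\eta(M\|M')=\sum_\pi\eta(\pi)D(M(\pi)\|M'(\pi)),$$
and likewise $H_\eta$. The regret is $\mathbf{Reg}(T)=\sum_{t\le T}\Delta^{M^\star}(p^t)$.

Let $\mathcal M^{\rm alt}(\pi)$ be the set of models in $\mathcal M$ for which $\pi$ is not optimal. We assume these sets are nonempty, since otherwise zero regret is attainable. If $M$ has a unique optimal decision $\pi_M$, put
$$I^M(\eta)=\inf_{M'\in\mathcal M^{\rm alt}(\pi_M)}D_\eta(M\|M'),\qquad \mathsf g^M=\inf\{\Delta^M(\eta):I^M(\eta)\ge1\},\qquad \Delta^M_{\min}=\inf_{\pi\ne\pi_M}\Delta^M(\pi).$$
The function $I^M$ is monotone, homogeneous and superadditive, and $\Delta^M(\eta)\ge \mathsf g^MI^M(\eta)$. We call $M$ *gapped* if $\Delta^M_{\min}>0$ and $\mathsf g^M<\infty$. A star abbreviates dependence on $M^\star$.

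An algorithm has *burn-in $B(\cdot)\ge0$ at tolerance $\varepsilon$* if
$$\mathbb E^M[\mathbf{Reg}(T)]\le(1+\varepsilon)\mathsf g^M\log T+B(M)\qquad\text{for all }M\in\mathcal M,\ T\ge1. \tag{1}$$
Let $B^*_\varepsilon(\mathcal M)$ be the infimum of $\sup_MB(M)$ over all algorithms.

### 1.2 Background: The Allocation-Estimation Coefficient

The definitions in this subsection are due to WF. The set of $\varepsilon$-optimal normalized allocations for $M$ can be written as
$$\Lambda(M;\varepsilon)=\Big\{\lambda\in\triangle_\Pi:\ I^M(\lambda)>0,\ \ \Delta^M(\lambda)\le\tfrac{1+\varepsilon}{1-\varepsilon}\,\mathsf g^MI^M(\lambda)\Big\}.$$
For $\mathcal M_0\subseteq\mathcal M$, let
$$\mathsf{aec}_\varepsilon(\mathcal M_0)=\sup_\xi\ \inf_{\lambda,\omega\in\triangle_\Pi}\ \sup_{M\in\mathcal M_0:\ \lambda\notin\Lambda(M;\varepsilon)}\frac1{\mathbb E_{M'\sim\xi}D_\omega(M'\|M)}. \tag{2}$$
Here $\xi$ ranges over finitely supported laws on $\mathcal M_0$, and an empty supremum is $0$. This quantity is no larger than any of the versions of the AEC in WF's upper bounds.

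The *information content* $\mathsf n^M_\varepsilon$ is the least number with the following property. Whenever $\Delta^M(\eta)\le(1+\varepsilon)\mathsf g^M$ and $I^M(\eta)\ge1-\varepsilon$, resetting $\eta(\pi_M)$ to $\mathsf n^M_\varepsilon$ leaves $I^M\ge1-2\varepsilon$.

Suppose that all gaps are at least $\Delta_{\min}$, that $\mathsf n=\sup_M\mathsf n^M_{\varepsilon/6}<\infty$, and that $\mathsf g^\star>0$. Suppressing logarithms and covering and tail constants, Theorem 2.1 of WF reads
$$\mathbb E[\mathbf{Reg}(T)]\le(1+\varepsilon)\mathsf g^\star\log T+\mathsf{aec}_{\varepsilon/12}(\mathcal M)\cdot\frac{(\varepsilon^{-1}+\mathsf n)\max_M\mathsf g^M}{\varepsilon\Delta_{\min}^3}+C_{\rm low}\sqrt{\log T}, \tag{3}$$
where $C_{\rm low}$ is polynomial in the same parameters. Their Theorem 2.2 needs no uniform gap, and has remainder of order $\mathsf{aec}^3+\log^{6/7}T$.

### 1.3 A Motivating Example

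The AEC charges for every sample, including samples that cause no regret. The following variant of WF's informative-arm example shows how much this can matter.

**Example 1.1 (A hint in the optimal arm).** Let $\Pi=\{1,2,u_1,\dots,u_N\}$ with $N\ge2$, and let $\mathcal M=\{M_{a,j}:a\in\{1,2\},\,j\in[N]\}$. Under $M_{a,j}$:

- Arm $1$ pays $\mathcal N(\frac12+\frac j{8N^2},1)$.
- Arm $2$ pays $\mathcal N(\frac14,1)$ if $a=1$, and $\mathcal N(\frac34,1)$ if $a=2$.
- Arm $u_i$ pays $0$. It emits an observation $\mathcal N(0,1)$ if $i\ne j$, and $\mathcal N(4(-1)^a,1)$ if $i=j$.

Under $M_{1,j}$, an optimal allocation must use $u_j$. Finding $j$ takes $\Omega(N)$ samples, and $\mathsf{aec}_\varepsilon(\mathcal M)\ge(N-1)/17$ for $\varepsilon\le1/12$. However, $O(\log N)$ pulls of arm $2$ justify polynomially many pulls of arm $1$, and these reveal $j$ at no cost. We prove in Appendix C that the burn-in is $\mathrm{polylog}(N)$ for fixed $\varepsilon$.

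### 1.4 The Scheduling Coefficient

The example suggests that a sharp complexity measure must account for both the cost and the order of decisions.

A *schedule* is a coordinatewise nondecreasing path of allocations $(\eta(t))_{t\ge0}$ with $|\eta(t)|=t$. A *reference* $\bar M$ is any model, not necessarily in $\mathcal M$. We say that $M$ is *unrefuted* at time $t$ if $H_{\eta(t)}(\bar M,M)\le1$.

**Definition 1.1.** Let $\mathcal M_0\subseteq\mathcal M$ consist of gapped models. A pair of functions $b:\mathcal M_0\to[0,\infty)$ and $n:\mathcal M_0\to[1,\infty)$ is *$\varepsilon$-admissible* if every reference has a schedule such that, whenever $M\in\mathcal M_0$ is unrefuted at time $t$,
$$\Delta^M(\eta(t))\le(1+\varepsilon)\,\mathsf g^MI^M(\eta(t))+b(M), \tag{E}$$
$$t\le n(M)\exp\big(I^M(\eta(t))\big). \tag{P}$$
The *Scheduling Coefficient* $\mathsf{sc}_\varepsilon(\mathcal M)$ is the infimum of the numbers $b\ge1$ for which the constant pair $(b,b^4)$ is $\varepsilon$-admissible on $\mathcal M$.

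The efficiency condition (E) says that information is bought at the Graves–Lai price, apart from a surcharge $b$. The progress condition (P) asks only that information grow logarithmically with time. The parameter $n$ enters our bounds only through $\log n$.

### 1.5 Main Results

In the informal statements, $\widetilde O^+$ hides logarithms and polynomial factors in $1/\varepsilon$, the covering dimension and tail constants. It hides no dependence on $T$, and no polynomial dependence on gaps or on $\mathsf n$.

**Theorem 1.1 (Upper bound; informal version of Theorem 2.1 and Corollary 2.1).** For every $\varepsilon$-admissible pair, there is an algorithm with
$$\mathbb E[\mathbf{Reg}(T)]\le(1+\tfrac32\varepsilon)\mathsf g^\star\log T+\widetilde O^+\big(1+b(M^\star)+\mathsf g^\star\big).$$
In particular, under the hypotheses of (3), and also when $\mathsf g^\star=0$,
$$\mathbb E[\mathbf{Reg}(T)]\le(1+\varepsilon)\mathsf g^\star\log T+\widetilde O^+\big(1+\mathsf{aec}_{\varepsilon/6}(\mathcal M)+\mathsf g^\star\big).$$

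**Theorem 1.2 (Lower bound; informal version of Theorem 3.1).** Suppose gaps are bounded away from zero. If any algorithm has a bounded burn-in $B(\cdot)$ at tolerance $\varepsilon$, then there is a $2\varepsilon$-admissible pair with polynomially bounded $n$ and
$$b(M)=\widetilde O^+\big(B(M)+\mathsf g^M+1/\Delta^M_{\min}\big).$$

### 1.6 Organization

Section 2 gives the algorithm and the upper bounds, and Section 3 the lower bounds. Sections 4 and 5 discuss related work and limitations. All proofs are in the appendices. Throughout, $C$ denotes a universal constant that may change from line to line.

## 2 The SUR Algorithm: Regret Bounds and Applications

### 2.1 Regularity Conditions

The following two conditions are assumed throughout.

**Assumption 2.1 (Covering).** There is $d\ge1$ such that, for each $\rho\in(0,1/e]$, there are a set $\mathcal C_\rho\subseteq\mathcal M$ and a set of outcomes $E_\rho$ satisfying:

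1. $\log|\mathcal C_\rho|\le d\log(1/\rho)$.
2. $M(\pi)(E_\rho^c)\le\rho$ for all $M\in\mathcal M$ and all $\pi$.
3. Each $M\in\mathcal M$ has a representative $M^\circ\in\mathcal C_\rho$ with $e^{-\rho}P^{M^\circ,\pi}\le P^{M,\pi}\le e^\rho P^{M^\circ,\pi}$ on $E_\rho$, for all $\pi$.

**Assumption 2.2 (Likelihood ratios).** There is $V\ge1$ such that $\mathbb E_{M(\pi)}[(P^{M,\pi}/P^{M',\pi})^{1/V}]\le2$ for all $M,M'\in\mathcal M$ and all $\pi$.

Both conditions follow from WF's assumptions. Their covering assumption gives $d=d_{\rm cov}(2+\log C_{\rm cov})$. Their sub-Gaussian assumption gives $\mathbb Ee^{\theta(X-\mathbb EX)}\le e^{C\theta^2V_{\mathcal M}^2}$ for the log-likelihood ratio $X$. Taking $\theta=-1$ shows that $\mathbb EX\le CV_{\mathcal M}^2$, and taking $\theta=1/V$ then shows that $V=C(1+V_{\mathcal M}^2)$ suffices.

We do not need their KL-smoothness assumption. As usual, suprema of likelihoods over subclasses are taken to be measurable.

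### 2.2 The SUR Algorithm

The algorithm, *Schedule Until Refuted* (SUR), receives $\varepsilon$ and one schedule for each reference. Its parameters are
$$\mathcal C^k=\mathcal C_{e^{-3k}},\qquad \Gamma_k=9dk,\qquad K_k=\frac{2000\,dVk^2}{\varepsilon},\qquad \alpha_j=12d\,e^{-j/2},\qquad a_j=\frac1{36V\sqrt{\alpha_j}}.$$
Let $\ell(M)$ be the log-likelihood of all exploration data so far, and put
$$\ell_{\rm mix}=\log\sum_{k\ge1}\frac{2^{-k}}{|\mathcal C^k|}\sum_{M\in\mathcal C^k}e^{\ell(M)}.$$

**Outer loop.** Set $\mathcal F_0=\mathcal M$. For $j=1,2,\dots$:

1. *Certify.* Request exploration steps one at a time until some decision $\hat\pi_j$ satisfies
$$\ell_{\rm mix}-\ell(M)\ge j+2\log j\qquad\text{for all }M\in\mathcal M^{\rm alt}(\hat\pi_j)\cap\mathcal F_{j-1}.$$
The test is checked before every request. We call $\hat\pi_j$ certificate $j$.
2. *Exploit.* Play $\hat\pi_j$ for $\lceil e^j\rceil$ rounds. Let $\hat M_j$ maximize the likelihood of these rounds over $\mathcal C_{e^{-4j}}$, and set
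$$\mathcal F_j=\{M\in\mathcal M:H(\hat M_j(\hat\pi_j),M(\hat\pi_j))\le\alpha_j\}.$$

**Centers.** The *center* of a finite set $S$ of models is defined separately at each $\pi$. Among the points $(M(\pi))_{M\in S}$, it is one whose smallest closed $\sqrt H$-ball containing a strict majority of these points has the least radius.

**Exploration.** Requests are served in epochs $k=1,2,\dots$. When a step is requested and no epoch is open, the next epoch opens with $S=\mathcal C^k$. Let $j_0$ be the number of certificates issued at that moment. The epoch is *informed* if $j_0\ge K_k$. Each epoch consists of phases, which run as follows.

1. *Start of a phase.* Let $\bar M$ be the center of $S$. In an informed epoch, overwrite $\bar M(\hat\pi_{j_0})$ with $\hat M_{j_0}(\hat\pi_{j_0})$. Let $\eta$ be the schedule for $\bar M$. Let $\eta^\circ=\eta$, except that in an informed epoch the coordinate $\hat\pi_{j_0}$ is set to zero. Set $t=0$.
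2. *Serving a request.* Let $t'$ be the first time at which $p=K_k(\eta^\circ(t')-\eta^\circ(t))$ has mass one, with $t'=\infty$ if there is none. If the epoch is informed and $t'>a_{j_0}$, *abort* the epoch and pass the request to the next one. Otherwise play $\pi\sim p$ and set $t\leftarrow t'$.
3. *Elimination.* Delete from $S$ every model whose log-likelihood on this epoch's exploration data is more than $2\Gamma_k+1$ below the best in $S$. If $|S|$ is now less than $3/4$ of its size at the start of the phase, begin a new phase.

An epoch also closes after $2^k$ steps, or when certificate $2j_0+1$ is issued. Every request is eventually served, because $K_k\to\infty$.

### 2.3 Regret Bound

**Theorem 2.1.** Let $\varepsilon\in(0,1/2]$, and let $(b,n)$ be $\varepsilon$-admissible on $\mathcal M_0$. Run SUR with the corresponding schedules. Then for every $M^\star\in\mathcal M_0$ and every $T\ge1$,
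$$\mathbb E[\mathbf{Reg}(T)]\le(1+\tfrac32\varepsilon)\,\mathsf g^\star\log T+C\,\frac{d^2V}{\varepsilon}\,(1+b^\star+\mathsf g^\star)\,\iota^4,\qquad \iota=\log\frac{dVn^\star(2+b^\star+\mathsf g^\star)}{\varepsilon\Delta^\star_{\min}}.$$

### 2.4 Application: Sharper Bounds via the AEC

Fix $\varepsilon\in(0,1/12]$. For $\Delta\in(0,1]$, let $\mathcal M_\Delta$ be the set of gapped $M\in\mathcal M$ with $\Delta^M_{\min}\ge\Delta$ and $\mathsf n^M_\varepsilon\le1/\Delta$. Here $\widetilde O$ hides factors that are polylogarithmic in the displayed quantities and in $1/\Delta$.

**Corollary 2.1 (Uniformly regular classes).** If $\mathcal M=\mathcal M_\Delta$, then SUR with suitable schedules satisfies, for all $M^\star\in\mathcal M$ and all $T$,
$$\mathbb E[\mathbf{Reg}(T)]\le(1+6\varepsilon)\mathsf g^\star\log T+\widetilde O\Big(\frac{d^2V^2}{\varepsilon}\big(1+\mathsf{aec}_\varepsilon(\mathcal M)\big)+\frac{d^2V}\varepsilon\mathsf g^\star\Big).$$

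Replace $\varepsilon$ by $\varepsilon/6$ to compare with (3). The factor $\mathsf n\max_M\mathsf g^M/\Delta_{\min}^3$ multiplying the AEC has become polylogarithmic in $\mathsf n$ and $1/\Delta_{\min}$. The dependence on $\max_M\mathsf g^M$ is gone, and models with $\mathsf g^\star=0$ have bounded regret.

**Remark 2.1.** For fixed $\varepsilon$ and $\mathsf g^\star>0$, any $o(\log T)$ remainder can be absorbed into the leading term at the price of a constant. The substance of Corollary 2.1 is therefore the size of that constant. Our dependence on $d$ is quadratic. WF's is linear as stated, and becomes quadratic once their $\sqrt{\log T}$ term is absorbed.

**Corollary 2.2 (No uniform regularity).** A single instance of SUR satisfies the following for every gapped $M^\star$ with $\mathsf g^\star>0$ and $\Delta_\star:=\min\{\Delta^\star_{\min},1/\mathsf n^\star_\varepsilon\}>0$:
$$\mathbb E[\mathbf{Reg}(T)]\le(1+9\varepsilon)\mathsf g^\star\log T+\widetilde O\Big(\frac{d^2V^3}{\varepsilon^3\Delta_\star^2}\big(\mathsf{aec}_\varepsilon(\mathcal M_{\Delta_\star/2})+\Delta_\star^{-1}\big)+\frac{d^2V}{\varepsilon}\mathsf g^\star\Big).$$

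Theorem 2.2 of WF has the *cube* of the AEC of $\mathcal M_{\Delta_\star}$, at tolerances of the same order. The factor two in our subclass comes from a dyadic grid.

WF (Section 3.4) anticipated that it should suffice to take the AEC over models that nearly agree at the optimal decision. We prove a form of this. Define
$$\mathsf{aec}^{\rm loc}_\varepsilon(\alpha)=\sup_{\bar\pi,Q}\ \mathsf{aec}_\varepsilon\big(\{M:\pi_M=\bar\pi,\ H(Q,M(\bar\pi))\le\alpha\}\big),$$
$$\mathsf{id}(\mathcal M)=\sup_{\bar M}\ \inf_{\bar\pi\in\Pi,\ \omega\in\triangle_\Pi}\ \sup_{M\in\mathcal M^{\rm alt}(\bar\pi)}\frac1{H_\omega(\bar M,M)}.$$
The second quantity measures the difficulty of identifying the optimal decision.

**Corollary 2.3 (Localization).** For every $\alpha\in(0,1]$, Corollary 2.1 holds with $\mathsf{aec}_\varepsilon(\mathcal M)$ replaced by
$$\mathsf{aec}^{\rm loc}_\varepsilon(\alpha)+(1+\mathsf{id}(\mathcal M))\log(e/\alpha).$$

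Some identification term is necessary. Consider $N$ unit-variance Gaussian arms, one with mean $1$ and the rest with mean $0$. Each localized class has at most one element and $\mathsf g^M=0$, yet the worst-case regret is $\Omega(N)$.

### 2.5 Overview of Analysis

The center is close to $M^\star$ on the decisions played whenever most of $S$ is. So a phase ends before $M^\star$ is refuted, and (E) applies throughout it. Each completed phase removes a quarter of $S$, which bounds the number of times the surcharge $b$ is paid.

The main difficulty is that (P) allows exponentially many pulls of the optimal decision. Exploring with all of them would require covers so fine that their entropy would spoil the bound. Informed epochs omit these pulls and recover their information from the exploitation data, through $\mathcal F_j$. Exploration then needs only coarse covers.

## 3 Lower Bounds for the Burn-in

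### 3.1 Main Result

In this section every model in $\mathcal M$ is gapped, and there is $v\ge1$ such that
$$|f^M(\pi)-f^{M'}(\pi)|^2\le v\,H(M(\pi),M'(\pi))\qquad\text{for all }M,M'\in\mathcal M,\ \pi\in\Pi. \tag{4}$$
By Cauchy–Schwarz, any $v\ge8\sup_{M,\pi}\mathbb E_{M(\pi)}[r^2]$ works.

**Theorem 3.1.** Let $\varepsilon\in(0,1/4]$. Suppose that some algorithm satisfies (1), and that $\bar R:=\sup_M(B(M)+\mathsf g^M+v/\Delta^M_{\min})$ is finite. Then the pair
$$b(M)=\frac C{\varepsilon^9}\Big(B(M)+\frac v{\Delta^M_{\min}}+\mathsf g^M\log\frac{\bar R}\varepsilon\Big),\qquad n=\frac{C\bar R^4}{\varepsilon^{11}}$$
is $2\varepsilon$-admissible on $\mathcal M$.

Applying Theorems 2.1 and 3.1 to constant functions gives the minimax characterization.

**Corollary 3.1.** Let $\varepsilon\le1/4$, and suppose $G=\sup_M(\mathsf g^M+v/\Delta^M_{\min})$ is finite. Then
$$B^*_{3\varepsilon/2}(\mathcal M)\le\widetilde O\Big(\frac{d^2V}\varepsilon\big(\mathsf{sc}_\varepsilon(\mathcal M)+G\big)\Big),\qquad \mathsf{sc}_{2\varepsilon}(\mathcal M)\le\widetilde O\Big(\frac{B^*_\varepsilon(\mathcal M)+G}{\varepsilon^9}\Big).$$

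### 3.2 Discussion and Interpretation

**Instance-wise optimality.** Theorems 2.1 and 3.1 concern functions of the instance. For any attainable bounded $B(\cdot)$, they give a version of SUR whose burn-in at tolerance $3\varepsilon$ is $\widetilde O^+(B(M)+\mathsf g^M+1/\Delta^M_{\min})$ at every $M$ simultaneously. The worst-case quantity $\bar R$ enters only through logarithms.

**Regret and learning the allocation.** For a reference $\bar M$ with set of optimal decisions $\bar\Pi$, let
$$\mathcal M^{\rm opt}(\bar M)=\{M\in\mathcal M:\ \mathsf g^M>0,\ \pi_M\in\bar\Pi,\ M(\pi)=\bar M(\pi)\text{ for all }\pi\in\bar\Pi\}.$$
Let $\mathsf{aec}_\varepsilon(\mathcal M_0,\bar M)$ denote (2) with $\xi$ fixed to the point mass at $\bar M$.

**Corollary 3.2.** Under the hypotheses of Theorem 3.1, with $\Delta_{\min}=\inf_M\Delta^M_{\min}$,
$$\bar R\log(\bar R/\varepsilon)\ \ge\ C^{-1}\varepsilon^{10}\Delta_{\min}\,\sup_{\bar M}\mathsf{aec}_{2\varepsilon}(\mathcal M^{\rm opt}(\bar M),\bar M).$$

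Theorem 3.3 of WF relates regret to this restricted AEC only under a bound on the second moment of the regret, and it yields the cube root of the AEC. Corollary 3.2 uses expected regret alone and is linear up to a logarithm. On the other hand, their result applies at a single horizon, whereas ours concerns anytime algorithms.

## 4 Additional Related Work

**Instance-optimal algorithms.** Exploring until a likelihood-ratio test passes goes back to Agrawal et al. (1989) and Graves and Lai (1997). It is also the basis of Dong and Ma (2022) and of WF. We follow Dong and Ma in using Rényi-type divergences to control the power of the test. Degenne et al. (2020) give finite-time bounds for structured bandits, and Tirinzoni et al. (2020) and Kirschner et al. (2021) do so for linear bandits.

**Lower-order terms.** Jun and Zhang (2020) study the additive term for finite classes of structured bandits. Marinov et al. (2022) show that finite-time and asymptotic optimality can diverge for feedback graphs. Balsubramani (2026) measures the slack in each step of the classical change-of-measure argument. None of these works characterizes the burn-in for general classes.

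**Reference models and halving.** Optimizing against a reference model is the idea behind the Decision-Estimation Coefficient (Foster et al., 2021). Three ingredients here are inspired by its constrained version (Foster et al., 2023): the hard Hellinger constraint, the use of rewards to compare the regret of nearby models, and the minimax exchange in Lemma C.1. Playing a non-adaptive plan against a majority-vote reference comes from exact learning (Hegedüs, 1995; Hanneke, 2006). Our center is the metric median of Nemirovsky and Yudin (1983) and Hsu and Sabato (2016).

## 5 Discussion

Our characterization has the following limitations.

- The upper and lower bounds differ by a factor $d^2V\varepsilon^{-10}$, logarithms, and an additive $\mathsf g^M+v/\Delta^M_{\min}$. We have not optimized the exponents, and we do not know whether the additive term is necessary.
- Theorem 2.1 needs only the true model to be gapped. Theorem 3.1 needs a uniform gap, although it depends on that gap only logarithmically.
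- For tabular MDPs, Assumption 2.2 still requires transition probabilities to be bounded below, as in WF.
- We make no claim that SUR is computationally efficient.

## References

- R. Agrawal, D. Teneketzis, V. Anantharam. Asymptotically efficient adaptive allocation schemes for controlled i.i.d. processes: finite parameter space. *IEEE Trans. Automat. Control*, 1989.
- A. Balsubramani. Instance-dependent sequential limits as an exact information ledger. arXiv:2610.42133, 2026.
- R. Degenne, H. Shao, W. Koolen. Structure adaptive algorithms for stochastic bandits. *ICML*, 2020.
- K. Dong, T. Ma. Asymptotic instance-optimal algorithms for interactive decision making. arXiv:2206.02326, 2022.
- D. Foster, N. Golowich, Y. Han. Tight guarantees for interactive decision making with the decision-estimation coefficient. *COLT*, 2023.
- D. Foster, S. Kakade, J. Qian, A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.
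- A. Garivier, P. Ménard, G. Stoltz. Explore first, exploit next: the true shape of regret in bandit problems. *Math. Oper. Res.*, 2019.
- T. Graves, T. L. Lai. Asymptotically efficient adaptive choice of control laws in controlled Markov chains. *SIAM J. Control Optim.*, 1997.
- S. Hanneke. The cost complexity of interactive learning. Manuscript, 2006.
- T. Hegedüs. Generalized teaching dimensions and the query complexity of learning. *COLT*, 1995.
- D. Hsu, S. Sabato. Loss minimization and parameter estimation with heavy tails. *JMLR*, 2016.
- K.-S. Jun, C. Zhang. Crush optimism with pessimism: structured bandits beyond asymptotic optimality. *NeurIPS*, 2020.
- J. Kirschner, T. Lattimore, C. Vernade, C. Szepesvári. Asymptotically optimal information-directed sampling. *COLT*, 2021.
- T. L. Lai, H. Robbins. Asymptotically efficient adaptive allocation rules. *Adv. Appl. Math.*, 1985.
- T. Marinov, M. Mohri, J. Zimmert. Stochastic online learning with feedback graphs: finite-time and asymptotic optimality. arXiv:2206.10022, 2022.
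- A. Nemirovsky, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- A. Tirinzoni, M. Pirotta, M. Restelli, A. Lazaric. An asymptotically optimal primal-dual incremental algorithm for contextual linear bandits. *NeurIPS*, 2020.
- A. Wagenmaker, D. Foster. Instance-optimality in interactive decision making: toward a non-asymptotic theory. *COLT*, 2023. Numbering follows arXiv:2304.12466.

## A Technical Tools

For $\beta\in(0,1/2]$, let $J_\beta(P\|Q)=\beta^{-1}(1-\int P^{1-\beta}Q^\beta)$. Note that $J_{1/2}=2H$. We write $J_{\beta,\eta}$ for its extension to allocations.

**Lemma A.1.** Let $P=M(\pi)$ and $Q=M'(\pi)$ with $M,M'\in\mathcal M$. For $W\ge2V$,
$$J_\beta\ge(1-\beta W)D-2We^{-W/V}.$$
Moreover, $D\le V$ and $D\le9VH\,(2+\log(1/H))\le18V\sqrt H$.

**Proof.** Let $X=\log(P/Q)$ under $P$, and let $\psi(x)=e^{-x}-1+x\ge0$. By Assumption 2.2, $P$ and $Q$ are mutually absolutely continuous, so
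$$D=\mathbb E\psi(X),\qquad J_\beta=D-\beta^{-1}\mathbb E\psi(\beta X).$$
Jensen's inequality gives $D\le V\log2$.

For $x\le0$, the power series gives $\psi(\beta x)\le\beta^2\psi(x)$. For $x\ge0$ we have $x^2/(2+x)\le\psi(x)\le\min\{x,x^2/2\}$. Hence $\psi(\beta x)\le\beta^2W\psi(x)$ for $x\le W$, and $\psi(\beta x)\le\beta x$ for $x>W$. Since $\mathbb E[X;X>W]\le We^{-W/V}\mathbb Ee^{X/V}$, the first claim follows.

The map $\beta\mapsto1-\int P^{1-\beta}Q^\beta$ is concave and vanishes at $1$, so $H\ge\beta J_\beta/2$. Taking $\beta=1/(2W)$ gives $D\le8WH+4We^{-W/V}$. Now set $W=V(2+\log(1/H))$ and use $\sqrt H(2+\log(1/H))\le2$. ∎

We record a consequence for gapped $M$. If $\mathsf g^M>0$, then $I^M(\mathbb 1_{\pi_M})=0$, since otherwise a multiple of $\mathbb 1_{\pi_M}$ would be feasible at no cost. Therefore
$$\mathsf g^M>0\quad\Longrightarrow\quad I^M(\eta)\le V\sum_{\pi\ne\pi_M}\eta(\pi)\quad\text{and}\quad \mathsf g^M\ge\Delta^M_{\min}/V. \tag{5}$$

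**Lemma A.2.** Consider at most $m$ adaptively chosen steps under $M^\star$. Let $\ell_s$ be the log-likelihood of the first $s$ steps, and let $\eta_s=\sum_{i\le s}p^i$. Suppose $\rho\le\min\{1/e,1/m\}$ and $\Gamma\ge(d+1)\log(1/\rho)+3$. Then, with probability at least $1-(m+1)\rho$, for all $s\le m$ and all $M\in\mathcal M$,
$$|\ell_s(M)-\ell_s(M^\circ)|\le1,\qquad \ell_s(M^\star)-\ell_s(M)\ge J_{\beta,\eta_s}(M^\star\|M)-\Gamma/\beta.$$

**Proof.** With probability at least $1-m\rho$, all outcomes lie in $E_\rho$. This gives the first claim.

For each $M^\circ\in\mathcal C_\rho$, the process
$$\exp\big(\beta[\ell_s(M^\circ)-\ell_s(M^\star)+J_{\beta,\eta_s}(M^\star\|M^\circ)]\big)$$
is a supermartingale, because $1-x\le e^{-x}$. By Ville's inequality and a union bound, with probability at least $1-\rho$ all these processes stay below $\rho^{-(d+1)}$.

Finally, splitting over $E_\rho$ and applying Hölder's inequality on its complement,
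$$\int(P^{M^\star,\pi})^{1-\beta}(P^{M^\circ,\pi})^\beta\le e^{\beta\rho}\int(P^{M^\star,\pi})^{1-\beta}(P^{M,\pi})^\beta+\rho.$$
Hence $J_{\beta,\eta_s}(M^\star\|M^\circ)\ge J_{\beta,\eta_s}(M^\star\|M)-2/\beta$. Combining the three bounds proves the second claim. ∎

**Lemma A.3.** Let $\bar M$ be the center of $S$, and let $S'\subseteq S$ with $|S'|\ge\frac34|S|$. For every $\pi$,
$$H(\bar M(\pi),M^\star(\pi))\le\frac{27}{|S'|}\sum_{M\in S'}H(M(\pi),M^\star(\pi)).$$

**Proof.** Let $u$ be the average over $S'$. By Markov's inequality, more than two thirds of $S'$, and hence a strict majority of $S$, lie within distance $\sqrt{3u}$ of $M^\star(\pi)$. Any one of these points has a majority ball of radius $2\sqrt{3u}$, so the center has one too. The two majorities intersect. Thus the center is within $3\sqrt{3u}$ of $M^\star(\pi)$. ∎

**Lemma A.4.** Run an algorithm for $s$ rounds, and let $N_r$ be the vector of decision counts after $r$ rounds. Fix $h\in(0,1)$. *Cut* the history after the first decision at which $H_{N_r}(\bar M,M)>h$, before its outcome is revealed. The laws of the cut history under $\bar M$ and $M$ are within $\sqrt{2h}$ in total variation.

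**Proof.** Let $L_i$ be the likelihood ratio of $M$ to $\bar M$ for outcome $i$, and let $H_i=H(\bar M(\pi^i),M(\pi^i))$. By optional stopping, the product of $\sqrt{L_i}/(1-H_i)$ over the revealed outcomes has mean one under $\bar M$. Over those outcomes, $\prod(1-H_i)\ge1-h$. So the Hellinger affinity of the two laws is at least $1-h$, and their total variation distance is at most $\sqrt{1-(1-h)^2}\le\sqrt{2h}$. ∎

## B Proof of Theorem 2.1

Write $\mathsf g,b,n,\Delta_{\min},I,\pi_\star$ for the quantities attached to $M^\star$. Assume $T\ge2$ and let $L=\lceil\log T\rceil$. Exploitation batch $L$ alone lasts at least $T$ rounds. It therefore suffices to bound the regret of all exploitation, together with that of exploration up to certificate $L$.

**Step 1: Exploitation.** Apply Lemma A.2 to batch $j$, with $\beta=1/2$ and $\rho=e^{-4j}$. With probability at least $1-e^{-2j}$,
$$H(\hat M_j(\hat\pi_j),M^\star(\hat\pi_j))\le\big(4j(d+1)+\tfrac72\big)e^{-j}\le\alpha_j,$$
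so that $M^\star\in\mathcal F_j$.

The process $e^{\ell_{\rm mix}-\ell(M^\star)}$ is a nonnegative martingale of mean one. If $\hat\pi_j\ne\pi_\star$ and $M^\star\in\mathcal F_{j-1}$, this martingale has reached $j^2e^j$. Hence
$$\mathbb P(\hat\pi_j\ne\pi_\star)\le e^{-2(j-1)}+j^{-2}e^{-j}.$$
Multiplying by $\lceil e^j\rceil$ and summing shows that the expected regret of exploitation is at most $C$.

**Step 2: Good events.** Let $G_k$ be the event that the following three statements hold. Statements about steps or certificates that never occur count as true.

- (i) The conclusion of Lemma A.2 holds for the steps of epoch $k$, with $\rho=e^{-3k}$, $\Gamma=\Gamma_k$ and $\beta=1/2$.
- (ii) It holds for the first $2^{k+1}$ exploration steps overall, with the same $\rho$ and $\Gamma$, and with $\beta=\varepsilon/(16Vk)$.
- (iii) For all $j\ge k$, we have $\hat\pi_j=\pi_\star$ and $M^\star\in\mathcal F_j$.

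Then $\mathbb P(G_k^c)\le Ce^{-k}$. Let $k_0$ be the least index such that $G_k$ holds for all $k\ge k_0$. We have $\mathbb E2^{k_0}\le C$, so the epochs before $k_0$ contribute expected regret at most $C$. Steps 3–5 are pathwise and concern epochs $k\ge k_0$.

**Step 3: The true model is unrefuted.** By (i), no model has epoch log-likelihood more than $2\Gamma_k$ above that of $M^\star$. So the representative of $M^\star$ is never deleted. Every surviving $M$ therefore has epoch log-likelihood at most $2\Gamma_k+2$ below that of $M^\star$. By (i) again, its divergence $H$ from $M^\star$, summed over the epoch's sampling distributions, is at most $2\Gamma_k+1\le27dk$.

Consider a request. Put $t''=t'$ in an uninformed epoch, and $t''=\min\{t',a_{j_0}\}$ in an informed one. At least three quarters of the phase's initial set survives. Lemma A.3, with $1$ added for the pending step, gives
$$K_kH_{\eta^\circ(t'')}(\bar M,M^\star)\le729dk+1\le K_k/2.$$
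In an informed epoch $j_0\ge k$, so (iii) shows that the omitted coordinate contributes at most $a_{j_0}\min\{1,\alpha_{j_0}\}\le1/2$ to $H_{\eta(t'')}(\bar M,M^\star)$. Thus $M^\star$ is unrefuted at $t''$, and (E) and (P) hold there.

**Step 4: The information collected is bounded.** Consider a request in epoch $k$ while certificate $j$ is being sought. The test has just failed for $\pi_\star$, so some $M'\in\mathcal M^{\rm alt}(\pi_\star)\cap\mathcal F_{j-1}$ has $\ell_{\rm mix}-\ell(M')<j+2\log j$.

Let $\eta_{\rm all}$ be the sum of all exploration distributions so far. It has mass at most $2^{k+1}$. By (ii), $\ell_{\rm mix}\ge\ell(M^\star)-\Gamma_k$, and hence
$$J_{\beta,\eta_{\rm all}}(M^\star\|M')\le j+2\log j+\Gamma_k+\Gamma_k/\beta.$$
Apply Lemma A.1 with $W=4Vk$. Then $\beta W=\varepsilon/4$, and the tail terms total at most $2^{k+1}\cdot8Vke^{-4k}\le V$. We obtain
$$(1-\varepsilon/4)\big(D_{\eta_{\rm all}}(M^\star\|M')+V\big)\le j+2\log j+K_k/10. \tag{6}$$
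The added $V$ covers the pending step.

For each phase $\phi$ in epochs $k_0,\dots,k$, let $K_\phi$ be its epoch's multiplier, and let $\eta_\phi$ be the point reached on its schedule. For the current phase, take the point at $t''$. We claim that
$$D_{\eta^\circ_\phi}(M^\star\|M')\ge I(\eta_\phi)-1.$$
This is immediate in an uninformed epoch. In an informed one, $j-1\ge j_0\ge k_0$. So (iii) gives $\hat\pi_{j_0}=\hat\pi_{j-1}=\pi_\star$, and both $M^\star$ and $M'$ lie in $\mathcal F_{j-1}$. By the triangle inequality and Lemma A.1,
$$D(M^\star(\pi_\star)\|M'(\pi_\star))\le36V\sqrt{\alpha_{j-1}}\le1/a_{j_0}. \tag{7}$$
The omitted mass is at most $a_{j_0}$, which proves the claim. Summing over phases and using (6),
$$\sum_\phi K_\phi\,\big(I(\eta_\phi)-1\big)_+\le\frac{j+2\log j+K_k/10}{1-\varepsilon/4}. \tag{8}$$

**Step 5: There are few epochs.** Epoch $k$ has at most $1+3dk/\log(4/3)\le12dk$ phases. At each request, (8) gives $I(\eta(t''))\le2+3j/K_k$, where $j\le\min\{L,2j_0+1\}$. Suppose that $k\ge\max\{k_0,\,C(\iota+\log L)\}$, with $C$ large.

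If the epoch is uninformed, then $j\le3K_k$, so (P) gives $t'\le ne^{11}$. The epoch takes at most $12dkK_kne^{11}<2^k$ steps.

If the epoch is informed, then $j_0\ge K_k\ge k$, and (P) gives
$$t''\le n\exp(2+9j_0/K_k)<\frac{e^{j_0/4}}{125V\sqrt d}\le a_{j_0}.$$
So the epoch does not abort. All of its steps play suboptimal decisions. By (E), their number is at most
$$12dkK_k\cdot\frac{2\mathsf g(2+3L)+b}{\Delta_{\min}}<2^k.$$

In both cases the epoch can close only through certificate $2j_0+1$, which doubles $j_0+1$. The last epoch $\bar k$ used before certificate $L$ therefore satisfies
$$\bar k\le k_0+C(\iota+\log L). \tag{9}$$

**Step 6: Conclusion.** The exploration regret from epoch $k_0$ onward is at most $\sum_\phi K_\phi\Delta^\star(\eta_\phi)$. By (E), this is at most
$$(1+\varepsilon)\mathsf g\sum_\phi K_\phi\big(I(\eta_\phi)-1\big)_++(2\mathsf g+b)\sum_\phi K_\phi.$$
Apply (8) at the last step taken. We have $\sum_\phi K_\phi\le12d\bar k^2K_{\bar k}$ and $\frac{1+\varepsilon}{1-\varepsilon/4}\le1+\frac{10}7\varepsilon$. With $U=d^2V(1+b+\mathsf g)/\varepsilon$, the regret is at most
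$$(1+\tfrac{10}7\varepsilon)\,\mathsf gL+CU\bar k^4. \tag{10}$$

*Case $\mathsf g>0$.* By (9), $\mathbb E\bar k^4\le C(\iota^4+\log^4L)$. Also,
$$CU\log^4L\le\tfrac{\varepsilon}{14}\mathsf gL+C'U\log^4\!\big(e+U/(\varepsilon\mathsf g)\big)$$
for a universal $C'$. The last logarithm is $O(\iota)$ by (5). This proves the theorem in this case.

*Case $\mathsf g=0$.* Consider the schedule for the reference $M^\star$ itself, at time $t_1=n\exp(1+Vb/\Delta_{\min})$. By (E), its suboptimal mass is at most $b/\Delta_{\min}$. By (P),
$$1+Vb/\Delta_{\min}\le I(\eta(t_1))\le t_1I(\mathbb 1_{\pi_\star})+Vb/\Delta_{\min}.$$
So every alternative has divergence at least $1/t_1$ at $\pi_\star$.

By the first inequality in (7), $\mathcal F_{j-1}$ contains no alternative once $j>k_0+C\log(dVt_1)$. From then on the test passes without exploration. We may therefore run the pathwise argument with $L=\lceil k_0+C\log(dVt_1)\rceil$. Then (9) gives $\bar k\le C(k_0+\iota)$, and (10) finishes the proof. ∎

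## C Proofs for the Applications and the Example

**Lemma C.1.** Let $\mathsf a=\mathsf{aec}_\varepsilon(\mathcal M_0)<\infty$, and let $A=A(\mathcal M_0)=CV(1+\mathsf a)\log(eV(1+\mathsf a))$. For every reference $\bar M$, there are $\lambda,\omega\in\triangle_\Pi$ such that each $M\in\mathcal M_0$ with $AH_\omega(\bar M,M)\le1$ has $\lambda\in\Lambda(M;\varepsilon)$.

**Proof.** If some $\omega$ has $H_\omega(\bar M,M)>1/A$ for all $M\in\mathcal M_0$, there is nothing to prove. Suppose not.

Assumption 2.1 gives $\sup_\pi H(M(\pi),M^\circ(\pi))\le2\rho$, so $\mathcal M_0$ is totally bounded. Hence some finite $F\subseteq\mathcal M_0$ satisfies $\sup_\omega\min_{M\in F}H_\omega(\bar M,M)\le2/A$. By the minimax theorem for bounded games with one finite side, there is a law $\xi$ on $F$ such that $\mathbb E_{M'\sim\xi}H(\bar M(\pi),M'(\pi))\le2/A$ for every $\pi$.

Choose $(\lambda,\omega)$ with value at most $\mathsf a+1$ in (2) for this $\xi$. If $H_\omega(\bar M,M)\le1/A$, then $\mathbb E_\xi H_\omega(M',M)\le6/A$. The function $x(2+\log(1/x))$ is increasing and concave on $[0,1]$, so Lemma A.1 and Jensen's inequality give
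$$\mathbb E_\xi D_\omega(M'\|M)\le\frac{54V}{A}\Big(2+\log\frac A6\Big)<\frac1{\mathsf a+1}.$$
Therefore $\lambda\in\Lambda(M;\varepsilon)$. ∎

The next lemma adapts the renormalization argument of WF (Appendix B.2).

**Lemma C.2.** Let $\varepsilon\le1/12$ and $z=\varepsilon\Delta^2/(4V)$. For every $\lambda\in\triangle_\Pi$ there is $\lambda'\in\triangle_\Pi$ such that each $M\in\mathcal M_\Delta$ with $\lambda\in\Lambda(M;\varepsilon)$ satisfies
$$\Delta^M(\lambda')\le(1+4\varepsilon)\mathsf g^MI^M(\lambda'),\qquad I^M(\lambda')\ge\frac z{2(1+\mathsf g^M)}.$$
If $\mathsf g^M>0$, then also $\Delta^M(\lambda')\ge z$.

**Proof.** Let $\zeta=\varepsilon\Delta/(4V)$. If some $\pi^\circ$ has $\lambda(\pi^\circ)\in(1-\zeta,1)$, lower its mass to $1-\zeta$ and scale up the other coordinates proportionally. Otherwise take $\lambda'=\lambda$, for which the first claim is immediate. When $\lambda$ is modified, there are two cases.

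*Case $\pi_M\ne\pi^\circ$.* Here $\Delta^M(\lambda)\ge\Delta/2$, so $\Delta^M(\lambda')\le\Delta^M(\lambda)+\zeta\le(1+\varepsilon/2)\Delta^M(\lambda)$. Also $\lambda'\ge(1-\varepsilon/4)\lambda$ coordinatewise. The first claim follows.

*Case $\pi_M=\pi^\circ$.* Here $\Delta^M(\lambda)>0$, so $\mathsf g^M>0$. The allocation $\eta=(1-\varepsilon)\lambda/I^M(\lambda)$ has information $1-\varepsilon$ and cost at most $(1+\varepsilon)\mathsf g^M$. By (5), its mass $y$ off $\pi_M$ is at least $1/(2V)$. The allocation $(y/\zeta)\lambda'$ agrees with $\eta$ off $\pi_M$, and gives $\pi_M$ mass at least $1/\Delta\ge\mathsf n^M_\varepsilon$. Its information is thus at least $1-2\varepsilon$. The first claim follows from $\frac{1+\varepsilon}{1-2\varepsilon}\le1+4\varepsilon$.

For the remaining claims, suppose first that $\lambda'=\mathbb 1_{\pi_M}$. Then $\mathsf g^M=0$, and the definition of $\mathsf n^M_\varepsilon$ gives $I^M(\lambda')\ge\Delta/2$. Otherwise $\lambda'$ has mass at least $\zeta$ off $\pi_M$. Then $\Delta^M(\lambda')\ge z$, and the first claim gives the bound on $I^M(\lambda')$. ∎

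Below, a *block* $x\omega$ is a linear segment of a schedule that adds the allocation $x\omega$.

**Proof of Corollary 2.1.** Play the block $A\omega$ from Lemma C.1, and then play $\lambda'$ from Lemma C.2 forever. The first block costs at most $A$. Any model still unrefuted after it has $\lambda\in\Lambda(M;\varepsilon)$. By Lemma C.2, the pair $b=A$, $n(M)=A+2(1+\mathsf g^M)/z$ is $4\varepsilon$-admissible. Apply Theorem 2.1. ∎

**Proof of Corollary 2.2.** For $l\ge0$, obtain $\omega_l,\lambda'_l,z_l$ from the two lemmas applied to $\mathcal M_{2^{-l}}$. Let $A_l=2^l+A(\mathcal M_{2^{-l}})$, which increases with $l$. Stage $l$ of the schedule consists of the block $A_l\omega_l$, followed by the block $\frac{A_{l+1}}{\varepsilon z_l}\lambda'_l$. The second block is infinite if $A_{l+1}=\infty$.

Fix $M$ with $\mathsf g^M>0$, and let $i$ be the least index with $M\in\mathcal M_{2^{-i}}$. We may assume $A_i<\infty$, since otherwise the claimed bound is infinite. Let $b(M)$ be the total mass up to the end of the block $A_i\omega_i$. Then $b(M)\le CV4^iA_i/\varepsilon^2$. Up to that time, (E) holds trivially, and so does (P) for any $n(M)\ge b(M)$.

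Now suppose that $M$ is unrefuted at a later time $t$, in stage $l$. Let $c$ be the cost under $M$ of the $\lambda'$-blocks played from stage $i$ onward. By Lemma C.2 and superadditivity,
$$c\le(1+4\varepsilon)\mathsf g^MI^M(\eta(t)).$$
Each $\omega$-block after stage $i$ has mass at most $\varepsilon$ times the cost of the $\lambda'$-block before it. Hence $\Delta^M(\eta(t))\le b(M)+(1+\varepsilon)c$, which gives (E) at tolerance $6\varepsilon$.

If $l>i$, then $2^l\le A_l\le c$. In every case, therefore,
$$t\le b(M)+\varepsilon c+c/z_l\le b(M)+c+4V(4^i+c^2)c/\varepsilon.$$
This is at most a cubic polynomial in $I^M(\eta(t))$. So (P) holds with $n(M)$ polynomial in $b(M),\mathsf g^M,2^i,V$ and $1/\varepsilon$. Apply Theorem 2.1, noting that $2^{-i}>\Delta_\star/2$ for $M=M^\star$. ∎

**Proof of Corollary 2.3.** Put $c=1+\mathsf{id}(\mathcal M)$ and $m_0=c\,(2+\log(1/\alpha))$. Choose $\bar\pi$ and $\omega_0$ such that $H_{\omega_0}(\bar M,M')\ge1/c$ for all $M'\in\mathcal M^{\rm alt}(\bar\pi)$.

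Begin with the block $m_0\omega_0$. Any $M$ unrefuted after it has $\pi_M=\bar\pi$. For each of its alternatives $M'$,
$$D_{m_0\omega_0}(M\|M')\ge2H_{m_0\omega_0}(M,M')\ge H_{m_0\omega_0}(\bar M,M')-2\ge\log(1/\alpha).$$
Next play the block $\alpha^{-1}\mathbb 1_{\bar\pi}$. For such $M$, it costs nothing and its mass is at most $e^{I^M(\eta(t))}$.

Any model still unrefuted lies in the localized class defined by $\bar\pi$ and $Q=\bar M(\bar\pi)$. Continue with the schedule of Corollary 2.1 for that class. The pair $b=m_0+A$, $n(M)=b+1+2(1+\mathsf g^M)/z$ is then $4\varepsilon$-admissible. Apply Theorem 2.1. ∎

**Proof for Example 1.1.** We have $d=O(\log N)$, $V=O(1)$, and all gaps are at least $1/8$. For $M_{2,j}$, arm $2$ separates all alternatives, so $\mathsf g=0$, $\mathsf n_\varepsilon\le8$, and $\mathbb 1_2$ is an optimal allocation.

Consider $M_{1,j}$. All alternatives other than $M_{2,j}$ are separated by arm $1$, so $\mathsf n_\varepsilon\le128N^4$. Against $M_{2,j}$, the information of $\lambda$ is $32\lambda(u_j)+\lambda(2)/8$. Thus $\mathsf g=\Delta_u/32$, where $\Delta_u\in[1/2,5/8]$ is the gap of the arms $u_i$. For $\varepsilon\le1/12$, any $\lambda\in\Lambda(M_{1,j};\varepsilon)$ has positive information and satisfies
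$$\Delta_u\sum_i\lambda(u_i)+\tfrac14\lambda(2)\le1.2\,\Delta_u\big(\lambda(u_j)+\lambda(2)/256\big).$$
This forces $\lambda(u_j)>\frac12\sum_i\lambda(u_i)$, which can hold for only one $j$.

Take $\xi$ uniform on $\{M_{1,j}\}_j$. Given $(\lambda,\omega)$, choose $j$ with $\lambda\notin\Lambda(M_{1,j};\varepsilon)$ and $\omega(u_j)\le1/(N-1)$. Then
$$\mathbb E_\xi D_\omega(M'\|M_{1,j})\le8\omega(u_j)+8/N+1/N^2\le17/(N-1).$$
This proves the lower bound on the AEC.

For the upper bound, taking $\omega=\mathbb 1_2$ shows that $\mathsf{id}(\mathcal M)=O(1)$. Let $\alpha=1/(CN^4)$. A localized class with $\bar\pi=1$ has at most one element, and all models with $\pi_M=2$ share an optimal allocation. So $\mathsf{aec}^{\rm loc}_\varepsilon(\alpha)=0$, and Corollary 2.3 gives burn-in $\mathrm{polylog}(N)$. ∎

## D Proofs from Section 3

### D.1 Proof of Theorem 3.1

Fix a reference $\bar M$ and run the given algorithm on it. Write $\bar{\mathbb P}$ and $\bar{\mathbb E}$ for the resulting law and expectation, and $N_r$ for the decision counts. The schedule will consist of expected counts at suitably truncated times.

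Set
$$\gamma=\frac\varepsilon{32},\qquad\delta=\gamma^2,\qquad\mu=\frac{\gamma\delta}{32},\qquad h=\frac{\mu^2}8,\qquad\kappa=\frac{\mu^3}{16},$$
so that $\kappa/h+\sqrt{2h}=\mu$ and $\kappa=\Theta(\varepsilon^9)$. Define
$$R_s(M)=(1+\varepsilon)\mathsf g^M\log s+B(M)+v/\Delta^M_{\min}\ \in\ [1,\,2\bar R(1+\log s)],$$
$$\tau_s(M)=\max\{r\le s:\ \Delta^M(N_r)\le R_s(M)/\delta\ \text{ and }\ H_{N_r}(\bar M,M)\le2\}.$$
We say that $M$ is *alive* at a random time $\sigma$ if $\bar{\mathbb E}H_{N_\sigma}(\bar M,M)\le\kappa$.

**Step 1: Truncation is rare.** We claim that if $M$ is alive at some $\sigma\ge\tau_s(M)$, then
$$\bar{\mathbb P}(\tau_s(M)<s)\le2\delta. \tag{11}$$
Write $\tau=\tau_s(M)$. The event $H_{N_\tau}(\bar M,M)>h$ has probability at most $\kappa/h$. Off this event, $\tau<s$ implies that some $r<s$ has
$$H_{N_r}(\bar M,M)\le h\quad\text{and}\quad\Delta^M(N_{r+1})>R_s(M)/\delta.$$
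The latter event is determined by the cut history. Under $M$ it has probability at most $\delta$, by (1) and Markov's inequality. Lemma A.4 now bounds the total probability by $\delta+\mu\le2\delta$.

**Step 2: The path.** Let $\sigma_0=0$. Given $\sigma_{s-1}\le s-1$, let $\mathcal U_s$ be the set of models alive at $\sigma_{s-1}$. Stop the construction if $\mathcal U_s$ is empty. Otherwise put $\sigma_{s,-1}=\sigma_{s-1}$, and for $i=0,1,\dots$ put
$$\sigma_{s,i}=\max\big(\{\sigma_{s-1}\}\cup\{\tau_s(M):M\in\mathcal U_s,\ R_s(M)\le2^i\}\big).$$
Let $\sigma_s=\sigma_{s,i}$ for the first $i$ at which one of the following holds:

- some $M\in\mathcal U_s$ with $R_s(M)\le2^i$ is alive at $\sigma_{s,i}$; or
- $2^i\ge\sup_MR_s(M)$.

If any model is alive at $\sigma_s$, then the first condition holds. So by (11),
$$\text{some model is alive at }\sigma_s\quad\Longrightarrow\quad\bar{\mathbb P}(\sigma_s<s)\le2\delta. \tag{12}$$

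The vectors $\bar{\mathbb E}N_{\sigma_{s,i}}$ are nondecreasing in the order of construction. Join them by line segments, starting from $0$. If the construction stops, no model is alive, and we continue the path with an arbitrary decision. Otherwise (12) shows that the mass tends to infinity.

Each point on a constructed segment has the form $\nu=\bar{\mathbb E}N_\sigma$, where an independent coin chooses $\sigma$ between $\sigma_{s,i-1}$ and $\sigma_{s,i}$. Fix such a point and a model $M$ alive at $\sigma$. Put $R=R_s(M)$ and $X=H_{N_\sigma}(\bar M,M)$.

**Step 3: A pathwise regret bound.** We claim that
$$\Delta^M(N_\sigma)\le u(1+X),\qquad\text{where }u=16R/\delta. \tag{13}$$
Fix a trajectory. We may assume $\sigma\ge2$ on it. Then $\sigma=\tau_r(M')$ for some $2\le r\le s$ and some $M'\in\mathcal U_r$ included at a sub-step $i'$ executed so far.

If $i'\ge1$, then $M$ was alive at $\sigma_{r,i'-1}$ and did not end the stage, so $R_r(M)>2^{i'-1}$. If $i'=0$, the same inequality is trivial. Hence $R_r(M')\le2R$.

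Both $M$ and $M'$ are alive at $\sigma_{r-1}$. By (12), Markov's inequality and Lemma A.4, the following holds with $\bar{\mathbb P}$-probability at least $1-2\delta-2(\delta+\mu)>0$:
$$H_{N_{r-1}}(\bar M,M'')\le h\quad\text{and}\quad\Delta^{M''}(N_{r-1})\le R_r(M'')/\delta\qquad\text{for both }M''\in\{M,M'\}.$$
Fix one value $N'$ of $N_{r-1}$ with these properties.

Return to the fixed trajectory, and let $N=N_{\min\{\sigma,r-1\}}$ and $\theta=|N|/(r-1)\le1$. Since $N$ and $\theta N'$ have equal mass,
$$\Delta^M(N)=\theta\Delta^M(N')+\Delta^{M'}(N)-\theta\Delta^{M'}(N')+\langle f^M-f^{M'},\,\theta N'-N\rangle.$$
The first three terms sum to at most $3R/\delta$.

To bound the last term, note that each of $N$ and $N'$ has mass off $\pi_{M'}$ at most
$$\frac{R_r(M')}{\delta\Delta^{M'}_{\min}}\le\frac{4R^2}{\delta v}.$$
Hence $\|\theta N'-N\|_1\le16R^2/(\delta v)$. By the triangle inequality, $H_{N+N'}(M,M')\le2(X+1)+2(2+1)=2X+8$. By Cauchy–Schwarz and (4), the last term is at most
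$$4R\sqrt{(2X+8)/\delta}\le4R(3+X)/\delta.$$
Finally, $\Delta^M(N_\sigma)\le\Delta^M(N)+1$. This proves (13).

**Step 4: The regret of $\nu$.** Let $\vartheta$ be the last $r\le s$ with $H_{N_r}(\bar M,M)\le h$. Then $N_\vartheta$ is a function of the cut history, and $\sigma\le\vartheta$ on the event $X\le h$. By (13),
$$\Delta^M(N_\sigma)\le\min\{\Delta^M(N_\vartheta),u\}+u\,\mathbb 1\{X>h\}+uX.$$
Take expectations, and apply Lemma A.4 to the first term. This gives
$$\Delta^M(\nu)\le\mathbb E^M\Delta^M(N_s)+u\big(\sqrt{2h}+\kappa/h+\kappa\big)\le R+2u\mu=(1+\gamma)R. \tag{14}$$

**Step 5: The information of $\nu$.** Let $\ell_0=2+\log(8\bar R^2/\gamma)$. We claim that
$$I^M(\nu)\ge(1-7\gamma)\log s-\ell_0. \tag{15}$$
The argument is a truncated form of the standard change of measure (see Garivier et al., 2019).

The claim is trivial for $s=1$. Otherwise let $m=s-1$, $q=4\bar R^2(1+\log m)/m$ and $x=\log(1/q)$. Since $\log(1+y)\le\gamma y+\log(1/\gamma)$ for $y\ge0$,
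$$x\ge(1-\gamma)\log s-\log(8\bar R^2/\gamma).$$
It therefore suffices to prove $I^M(\nu)\ge(1-6\gamma)x-2$, and we may assume $x>0$.

Fix $M'\in\mathcal M^{\rm alt}(\pi_M)$, and let $\mathcal E=\{N_m(\pi_M)>m/2\}$. All gaps are at least $1/\bar R$. So (1) and Markov's inequality give $\mathbb P^M(\mathcal E^c)\le q$ and $\mathbb P^{M'}(\mathcal E)\le q$.

Put $Y=D_{N_m}(M\|M')$, $w=x/\gamma$ and $y=\mathbb E^M\min\{Y,w\}$. Stop the history before the outcome of the first decision that takes $D_{N_r}(M\|M')$ above $w$, or after round $m$ if there is none. By the chain rule, the divergence between the laws of this history under $M$ and $M'$ is at most $y$. The stopped history determines the event $\mathcal E\cap\{Y\le w\}$. Data processing gives
$$y\ge(1-q-y/w)\,x-\log2.$$
Since $qx\le1$, it follows that $y\ge(1-\gamma)x-2$.

It remains to pass from $M$ to $\bar M$. By (12), $\bar{\mathbb P}(H_{N_m}(\bar M,M)>h)\le2\delta+\kappa/h$. By Lemma A.4, the laws of $N_m$ under $\bar M$ and $M$ are then within $3\delta$ in total variation. Using (12) once more,
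$$D_\nu(M\|M')\ge\bar{\mathbb E}\min\{Y,w\}-2\delta w\ge y-5\delta w\ge(1-6\gamma)x-2.$$
Taking the infimum over $M'$ proves (15).

**Step 6: Rescaling.** We have $(1+\gamma)(1+\varepsilon)/(1-7\gamma)\le1+2\varepsilon$. So (14) and (15) give
$$\Delta^M(\nu)\le(1+2\varepsilon)\mathsf g^MI^M(\nu)+2\big(B(M)+v/\Delta^M_{\min}+\mathsf g^M\ell_0\big),\qquad|\nu|\le s\le e^{2\ell_0+2I^M(\nu)}.$$
Take as the schedule the path $\eta=\nu/\kappa$, parametrized by mass. A model is unrefuted at $\eta$ exactly when it is alive at $\sigma$. Dividing both inequalities by $\kappa$ and using $2\kappa\le1$ yields (E) and (P), with
$$b(M)=\frac2\kappa\big(B(M)+v/\Delta^M_{\min}+\mathsf g^M\ell_0\big),\qquad n=\frac{e^{2\ell_0}}\kappa.$$
These are at most the values stated in the theorem. ∎

### D.2 Proof of Corollary 3.2

Take $(b,n)$ from Theorem 3.1, and let $\bar b=\sup_Mb(M)\le C\varepsilon^{-9}\bar R\log(\bar R/\varepsilon)$. Put $y=\bar b/(\varepsilon\Delta_{\min})$. Follow the schedule for $\bar M$ until its mass outside $\bar\Pi$ equals $y$, or until time $ne^{Vy}$, whichever comes first. Call the resulting allocation $\eta$, and let $\lambda=\eta/|\eta|$.

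Let $M\in\mathcal M^{\rm opt}(\bar M)$ be unrefuted at $\eta$. In the first case, $\Delta^M(\eta)\ge\Delta_{\min}y$ directly. In the second case, (P) gives $I^M(\eta)\ge Vy$, and (5) gives the same inequality. Thus $\bar b\le\varepsilon\Delta^M(\eta)$, and (E) becomes
$$(1-\varepsilon)\Delta^M(\eta)\le(1+2\varepsilon)\mathsf g^MI^M(\eta).$$
Hence $\lambda\in\Lambda(M;2\varepsilon)$.

If $\eta$ has no mass outside $\bar\Pi$, then all of $\mathcal M^{\rm opt}(\bar M)$ is unrefuted and the AEC is zero. Otherwise let $\omega$ be the normalized restriction of $\eta$ to $\Pi\setminus\bar\Pi$. A refuted $M\in\mathcal M^{\rm opt}(\bar M)$ agrees with $\bar M$ on $\bar\Pi$, so
$$D_\omega(\bar M\|M)\ge2H_\omega(\bar M,M)\ge2/y.$$
Therefore $\mathsf{aec}_{2\varepsilon}(\mathcal M^{\rm opt}(\bar M),\bar M)\le y$, which is the claim. ∎
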